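# Continuous Optimal Safety at Corners using Rough Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing a cost over the inputs allowed by a nonsmooth control barrier function (CBF) usually gives a discontinuous feedback. Known remedies change either the constraint or the safe set. We ask whether it suffices to choose another CBF for the same safe set. We consider strictly feasible CBFs and continuous differential inclusions that are convex in the input.

Among CBFs that are strictly differentiable almost everywhere, which include max–min, semialgebraic, and ReLU constructions, the answer is in general no. For single-valued control-affine systems with full-dimensional input sets, such a CBF with a continuous safe-input map exists near the safe set if and only if no corner is visible to the dynamics. Among all locally Lipschitz CBFs, the answer is always yes: making the CBF rougher near its nonsmooth points makes the safe-input map continuous. We also characterize the continuous, compact, convex inner approximations of a safe-input map that are exactly the safe-input map of another CBF. An obstacle avoidance example quantifies the difference between the two classes.

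## I. Introduction

A CBF converts a safety specification into a pointwise inequality on the input, and a feedback is obtained by minimizing a cost subject to that inequality [2]. Safe sets assembled from several specifications have corners, which leads to locally Lipschitz CBFs [3]. Their Clarke generalized gradients typically jump, and so does the minimizer.

Ghanbarpour, Isaly, Sanfelice, and Dixon [1] study this difficulty for constrained differential inclusions. They observe that the safe-input map is only lower semicontinuous, and obtain a continuous law by optimizing over a continuous inner approximation $\widetilde{\mathcal U}$. Other designs add constraints [4], impose one constraint for each component of the safe set [5]–[7], or round off the corners [8]. For a fixed differentiable CBF, the discontinuities of the minimum-norm law are studied in [9]. Converse theorems [10] produce a CBF for a given set without prescribing the inputs it allows, and inverse optimality results [11] vary the cost. To our knowledge, it has not been asked which safe-input maps arise when the safe set is fixed and the CBF varies.

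We consider the system
$$\dot x\in F(x,u),\qquad u\in\mathcal U(x),\quad x\in C_x, \tag{1}$$
a safe set $K$, and the optimal law
$$\kappa^*(x)=\operatorname*{argmin}_{u\in D_{B,\gamma}(x)}\mathcal L(x,u). \tag{2}$$
Here $D_{B,\gamma}(x)$ contains *all* inputs allowed by a CBF $B$ for $K$ with rate $\gamma$. Can $B$ be chosen so that (2) is continuous with no inner approximation? And when is a given inner approximation exact for some other $B$?

**Contributions.** The following results concern strictly feasible CBFs, under the continuity and convexity conditions in Assumptions 1 and 2.

1. Theorems 1 and 2 treat CBFs that are strictly differentiable almost everywhere. For input-affine inclusions and smooth costs, a law (2) that is continuous, active, and unsaturated at a boundary point forces all normals there to act on the input in one direction. For single-valued dynamics and full-dimensional input sets, we characterize the sets $K$ near which such a CBF can have a continuous safe-input map.
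2. Theorem 3 shows that every CBF can be replaced by one with the same safe set and a continuous Clarke gradient. The law (2) is then continuous for all costs in the sense of Section II.
3. Theorem 4 gives a necessary and sufficient condition for a continuous, compact, convex inner approximation to be exact for another CBF. No integrability condition appears. By Corollary 1, for input-affine systems that cannot stop and have an injective input matrix, every such approximation with nonempty interior is exact.

Lipschitz functions with large prescribed Clarke gradients were constructed by Borwein, Moors, and Wang [12], [13], and Lemma 3 adapts their Baire category argument. What we add is that such functions are necessary and sufficient for this control problem, and that they can realize a given constraint without changing the safe set.

Sections II and III fix the setting. Section IV gives the obstruction, Section V removes it, and Section VI treats exactness and an example. Standard tools are stated in the Appendix.

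**Notation.** The closed unit ball is $\mathbb B$, and $\sigma_P(v):=\sup_{\zeta\in P}\langle\zeta,v\rangle$. The Clarke gradient, directional derivative, and normal cone are $\partial_CB$, $B^\circ$, and $N_K$. Inclusions between maps are pointwise. An extended class-$\mathcal K$ function $\alpha:\mathbb R\to\mathbb R$ is continuous and strictly increasing, with $\alpha(0)=0$.

## II. Preliminaries

### A. Basic Definitions

Fix an open set $\mathcal O\subset\mathbb R^n$ and a relatively closed set $K\subset\mathcal O$. Boundaries are taken relative to $\mathcal O$. As in [1], a set-valued map is *continuous* if it is lower semicontinuous and has a closed graph.

**Definition 1** (Essentially smooth [14]). A locally Lipschitz function $B$ is *essentially smooth* if $\partial_CB(x)$ is a singleton for almost every $x$. Equivalently, $B$ is strictly differentiable almost everywhere. Otherwise we call $B$ *rough*.

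Finite max–min combinations of $C^1$ functions are essentially smooth. So are ReLU networks and locally Lipschitz functions that are semialgebraic, semiconvex, or semiconcave.

**Definition 2** (Lipschitz boundary). The set $K$ has a *Lipschitz boundary* if, near each point of $\partial K$, it equals $\{(z,t):t\le\phi(z)\}$ in some orthonormal coordinates, with $\phi$ Lipschitz.

Such a boundary has measure zero and is nowhere dense.

### B. Differential Inclusions

The data in (1) are defined on $\mathcal O\supset C_x$. The state constraint only removes solutions, so we work on $\mathcal O$. The next two assumptions hold throughout.

**Assumption 1.** The map $F:\mathcal O\times\mathbb R^m\rightrightarrows\mathbb R^n$ has nonempty compact convex values, and
$$h(x,u,\zeta):=\max_{\eta\in F(x,u)}\langle\zeta,\eta\rangle$$
is continuous and is convex in $u$.

**Assumption 2.** The map $\mathcal U:\mathcal O\rightrightarrows\mathbb R^m$ is continuous with nonempty closed convex values.

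Assumption 1 strengthens the upper semicontinuity of $F$ in [1] to continuity. Without this, (2) can be discontinuous even for smooth $B$. Note that $h$ is convex and positively homogeneous in $\zeta$. The following assumption is used only where stated.

**Assumption 3.** $F(x,u)=F_0(x)+G(x)u$, where $G$ is continuous and $F_0$ is continuous with nonempty compact convex values.

A *cost* is a continuous function $\mathcal L$ such that each $\mathcal L(x,\cdot)$ is strictly convex with bounded sublevel sets. A *constraint map* is a continuous map $\widetilde{\mathcal U}\subset\mathcal U$ with nonempty compact convex values.

## III. Safe Inputs and Strict CBFs

For a locally bounded map $Z:\mathcal O\rightrightarrows\mathbb R^n$ with nonempty values and a continuous function $\gamma$, let
$$g_Z(x,u):=\sup_{\zeta\in Z(x)}h(x,u,\zeta),\qquad D_{Z,\gamma}(x):=\{u\in\mathcal U(x):g_Z(x,u)+\gamma(x)\le0\}.$$
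An input $u\in\mathcal U(x)$ is *strictly feasible* if the inequality is strict. When $Z=\partial_CB$, we write $g_B$ and $D_{B,\gamma}$, and call $D_{B,\gamma}$ the *safe-input map*.

**Definition 3** (Strict pair). A locally Lipschitz function $B$ and a continuous function $\gamma$ form a *strict pair* for $K$ if

- both are negative on $\operatorname{int}K$, zero on $\partial K$, and positive off $K$;
- every $x\in\mathcal O$ has a strictly feasible input.

A strict pair *near* $K$ is one defined on a smaller open set containing $K$.

The usual rate is $\gamma=\alpha\circ B$ with $\alpha$ of extended class $\mathcal K$. Inputs from $D_{B,\gamma}$ keep solutions in $K$, since $\frac{d}{dt}B(x(t))\le-\gamma(x(t))<0$ for almost all $t$ with $x(t)\notin K$.

Strict feasibility gives $0\notin\partial_CB(p)$ on $\partial K$. By Lemma A.1, $K$ then has a Lipschitz boundary and
$$N_K(p)\subset\mathbb R_{\ge0}\,\partial_CB(p)\qquad\forall p\in\partial K. \tag{3}$$

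The first lemma collects standard properties; compare [1].

**Lemma 1.** *Let $Z$ and $\gamma$ be as above. Suppose that $Z$ has a closed graph and that every $x$ has a strictly feasible input. Then:*

*(a) $g_Z$ is upper semicontinuous, and $\mathcal U$ has a continuous strictly feasible selection $\bar u$.*

*(b) $D_{Z,\gamma}$ is lower semicontinuous with nonempty closed convex values. It is continuous if $Z$ is.*

*(c) If $D_{Z,\gamma}$ is continuous, then the minimizer $\kappa^*$ of any cost over $D_{Z,\gamma}$ is continuous.*

*Proof.* (a) Upper semicontinuity follows from local boundedness and the closed graph. By Lemma A.2, a continuous selection of $\mathcal U$ passes through any strictly feasible input. It remains strictly feasible nearby. Since $g_Z$ is convex in $u$, these selections can be combined by a partition of unity.

(b) The values are closed and convex because $h$ is continuous and convex in $u$. If $u\in D_{Z,\gamma}(x)$ and $t\in(0,1]$, then $(1-t)u+t\bar u(x)$ is strictly feasible. It therefore lies on a local continuous selection of $D_{Z,\gamma}$. Letting $t\to0$ proves lower semicontinuity. If $Z$ is continuous, so is $g_Z$, and the graph of $D_{Z,\gamma}$ is closed.

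(c) Let $x_i\to x$, and choose $w_i\in D_{Z,\gamma}(x_i)$ tending to $\kappa^*(x)$. Suppose that $|\kappa^*(x_i)-w_i|\ge r>0$ along a subsequence. The point of $[w_i,\kappa^*(x_i)]$ at distance $r$ from $w_i$ is feasible and costs no more than $w_i$. A cluster point of these points is a second minimizer at $x$, contradicting strict convexity. ∎

A constraint map *points inward* if $h(p,u,\nu)<0$ for all $p\in\partial K$, $u\in\widetilde{\mathcal U}(p)$, and $\nu\in N_K(p)\setminus\{0\}$. The next lemma uses a representation of $K$ of the kind introduced by Cornet and Czarnecki [15].

**Lemma 2.** *Suppose that $K$ has a Lipschitz boundary and that a constraint map $\widetilde{\mathcal U}$ points inward. Then there is a strict pair $(B,\gamma)$ near $K$ such that $B$ is smooth off $\partial K$, $\partial_CB(p)\subset N_K(p)\setminus\{0\}$ on $\partial K$, and all inputs in $\widetilde{\mathcal U}$ are strictly feasible.*

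*Proof.* Cover $\partial K$ by charts as in Definition 2, and put $b_i=t-\phi_i(z)$ on each. Complete the cover by $\operatorname{int}K$ and $\mathcal O\setminus K$, with $b_i=-1$ and $b_i=1$, respectively. For a subordinate smooth partition of unity, $V=\sum_i\chi_ib_i$ has the signs required in Definition 3.

At $p\in\partial K$, all the relevant $b_i$ vanish. The sum and product rules give
$$\partial_CV(p)\subset\sum_i\chi_i(p)\,\partial_Cb_i(p)\subset N_K(p)\setminus\{0\},$$
where we used Lemma A.1(b), including that $N_K(p)$ is pointed.

Apply Lemma A.4 to $V$ on $\Omega=\mathcal O\setminus\partial K$ with $\varepsilon\le|V|/2$. Extend the resulting function $B$ by zero on $\partial K$. It has the sign of $V$ and is locally Lipschitz by Lemma A.3. Since $\partial K$ has measure zero, Lemma A.1(a) gives $\partial_CB(p)\subset\partial_CV(p)$ on $\partial K$.

The function $s(x)=\max_{u\in\widetilde{\mathcal U}(x)}g_B(x,u)$ is upper semicontinuous and negative on $\partial K$. By Lemma A.2(d), there is a continuous $s_1>s$ that is negative on $\partial K$. On $\operatorname{int}K\cup\{s_1<0\}$, the function $\gamma=\min\{B,-s_1\}$ has the required signs and satisfies $s+\gamma<0$. ∎

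**Remark 1.** By Lemmas 1 and 2 and (3), a strict pair exists near $K$ exactly when $K$ has a Lipschitz boundary and some continuous feedback points inward. This holds under the strict feasibility on $\partial K$ assumed in [1, Thm. 1], with $K$ the zero sublevel set of the CBF. That result uses $\gamma=0$ on an outer collar of $K$, whereas our rates vanish only on $\partial K$.

## IV. Necessary Conditions for Continuity

For $p\in\partial K$, let $\Lambda(p)$ be the set of limits of sequences $\zeta_i$ such that $\partial_CB(x_i)=\{\zeta_i\}$ for some $x_i\to p$. If $B$ is essentially smooth, Lemma A.1(a) gives
$$\partial_CB(p)=\operatorname{co}\Lambda(p). \tag{4}$$
Near $p$, problem (2) then has a single barrier inequality at almost every state, while the normal cone at a corner calls for several.

**Definition 4** (Visible corner). Let $H(p,\nu):=\{u\in\mathcal U(p):h(p,u,\nu)\le0\}$. A point $p\in\partial K$ is a *visible corner* if $H(p,\nu)$ is not the same for all $\nu\in N_K(p)\setminus\{0\}$.

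**Theorem 1.** *Suppose that Assumption 3 holds, that $(B,\gamma)$ is a strict pair with $B$ essentially smooth, and that $\mathcal L$ is a cost with $\nabla_u\mathcal L$ continuous. Let $p\in\partial K$ satisfy*
$$\kappa^*(p)\in\operatorname{int}\mathcal U(p),\qquad q:=-\nabla_u\mathcal L(p,\kappa^*(p))\ne0.$$
*If $\kappa^*$ is continuous at $p$, then $G(p)^\top\nu$ is a positive multiple of $q$ for every $\nu\in N_K(p)\setminus\{0\}$. Moreover, in that case:*

*(a) if $G(p)$ has rank $n$, then $N_K(p)$ is a single ray;*

*(b) if $F_0(p)$ is a singleton, then $p$ is not a visible corner.*

*Proof.* For $x$ near $p$, Lemma A.2(b) gives $\kappa^*(x)\in\operatorname{int}\mathcal U(x)$, and $q(x):=-\nabla_u\mathcal L(x,\kappa^*(x))$ is nonzero. Suppose that $\partial_CB(x)=\{\zeta\}$. Then $\kappa^*(x)$ locally minimizes the cost subject to one affine inequality, and it is not an unconstrained minimizer. Hence
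$$G(x)^\top\zeta=\mu\,q(x)\ \text{ for some }\mu>0,\qquad h(x,\kappa^*(x),\zeta)+\gamma(x)=0. \tag{5}$$

Passing to the limit, each $\zeta\in\Lambda(p)$ satisfies
$$h(p,u,\zeta)=\mu\langle q,u-\kappa^*(p)\rangle\qquad\forall u\in\mathbb R^m \tag{6}$$
for some $\mu\ge0$. Strict feasibility at $p$ excludes $\mu=0$.

By (3) and (4), each nonzero normal is a positive combination of elements of $\Lambda(p)$. This proves the main claim. Part (a) follows because $G(p)^\top$ is then injective. In (b), $h(p,u,\cdot)$ is linear. Thus (6) holds with some $\mu>0$ for every nonzero normal, and all the sets $H(p,\nu)$ coincide. ∎

By (3), $q\ne0$ whenever the unconstrained minimizer $k$ of $\mathcal L(p,\cdot)$ has $h(p,k,\nu)>0$ for some $\nu\in N_K(p)$. For single-valued dynamics, visible corners are the only obstruction.

**Theorem 2.** *Suppose that Assumption 3 holds with $F_0$ single valued, that each $\mathcal U(x)$ has nonempty interior, and that $K$ has a strict pair. The following are equivalent:*

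*(i) There is a strict pair $(B,\gamma)$ near $K$ with $B$ essentially smooth and $D_{B,\gamma}$ continuous.*

*(ii) The set $K$ has no visible corner.*

*Proof.* Assume (i), write $D=D_{B,\gamma}$, and fix $p\in\partial K$. We first show that
$$D(p)=H(p,\zeta)\qquad\forall\zeta\in\Lambda(p). \tag{7}$$
The inclusion $D(p)\subset H(p,\zeta)$ is immediate. Let $x_i\to p$ be a sequence defining $\zeta$, and let $u\in\mathcal U(p)$ satisfy $h(p,u,\zeta)<0$. Choose $u_i\in\mathcal U(x_i)$ tending to $u$. Then $u_i\in D(x_i)$ for large $i$, so $u\in D(p)$. By strict feasibility, such inputs $u$ are dense in $H(p,\zeta)$. This proves (7).

If $D(p)=\mathcal U(p)$, then (3) gives $H(p,\nu)=\mathcal U(p)$ for every normal. Otherwise, the affine functions $h(p,\cdot,\zeta)$, $\zeta\in\Lambda(p)$, take both signs on the open convex set $\operatorname{int}\mathcal U(p)$. By (7), they have the same zero sublevel set there, so they are positive multiples of one another. By (3), (4), and linearity in $\zeta$, the same is true of $h(p,\cdot,\nu)$ for all nonzero normals. Thus (ii) holds.

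Assume (ii). Apply Lemma 2 to $\{\bar u\}$, where $\bar u$ comes from Lemma 1(a) for the given pair. The resulting $B$ is essentially smooth. Its map $D$ is lower semicontinuous, and its graph is closed over the complement of $\partial K$, where $g_B$ is continuous.

Let $u_i\in D(x_i)$ with $(x_i,u_i)\to(p,u)$ and $p\in\partial K$. Any sequence $\zeta_i\in\partial_CB(x_i)$ has a cluster point $\zeta\in\partial_CB(p)$, and then $u\in H(p,\zeta)$. All elements of $\partial_CB(p)$ are nonzero normals, so (ii) gives $H(p,\zeta)=D(p)$. The graph of $D$ is therefore closed. ∎

## V. Guaranteeing Continuity with Rough CBFs

The obstruction rests on (4), which can fail for rough functions. The following lemma is a variant of the construction in [12], [13]. It confines the change to a given open set. The factor $\lambda$ will be used for rates that depend on the new CBF.

**Lemma 3.** *Let $V:\mathcal O\to\mathbb R$ be locally Lipschitz, $\Omega\subset\mathcal O$ open, and $\varepsilon:\Omega\to\mathbb R_{>0}$ continuous. Let $\Phi:\mathcal O\rightrightarrows\mathbb R^n$ be locally bounded with compact convex values. Suppose that, on $\Omega$, the map $\Phi$ is continuous and $\partial_CV(x)\subset\operatorname{int}\Phi(x)$. Let $\lambda:\Omega\times\mathbb R\to[1/2,2]$ be continuous with $\lambda(x,V(x))=1$.*

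*Then there is a locally Lipschitz $B:\mathcal O\to\mathbb R$ such that $B=V$ off $\Omega$, $\nabla B=\nabla V$ almost everywhere off $\Omega$, and*
$$|B(x)-V(x)|\le\varepsilon(x),\qquad\partial_CB(x)=\lambda(x,B(x))\,\Phi(x)\qquad\forall x\in\Omega. \tag{8}$$

*Proof.* We may assume $\varepsilon\le\operatorname{dist}(\cdot,\mathbb R^n\setminus\Omega)$. Give $C(\Omega)$ the completely metrizable topology of locally uniform convergence. For $b\in C(\Omega)$, put
$$\Phi_b(x)=\lambda(x,b(x))\Phi(x),\qquad s_b(x,v)=\sigma_{\Phi_b(x)}(v).$$
The function $s_b(x,v)$ is jointly continuous in $(b,x,v)$.

Let $\mathcal S$ consist of the locally Lipschitz functions $b$ on $\Omega$ with $|b-V|<\varepsilon$ and $\partial_Cb(x)\subset\operatorname{int}\Phi_b(x)$ everywhere. It contains $V$. Let $\mathcal X$ be its closure. For $b\in\mathcal S$, $t>0$, and a segment in $\Omega$, the mean value theorem gives
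$$b(x+tv)-b(x)\le t\max_{y\in[x,x+tv]}s_b(y,v).$$
This inequality passes to $\mathcal X$. Hence every $b\in\mathcal X$ is locally Lipschitz and satisfies $b^\circ(x;v)\le s_b(x,v)$.

Fix an open ball $Q\subset\Omega$, a vector $v\ne0$, and an integer $j\ge1$. Let $\mathcal X_{Q,v,j}$ consist of those $b\in\mathcal X$ for which
$$\frac{b(x+tv)-b(x)}t>s_b(x,v)-\frac1j$$
for some $x$ and $t>0$ with $x,x+tv\in Q$. This set is open in $\mathcal X$. We show that it is dense.

Fix $b\in\mathcal S$ and $x_0\in Q$. Choose a compact convex set $P\subset\operatorname{int}\Phi_b(x_0)$ such that
$$\partial_Cb(x_0)\subset\operatorname{int}P,\qquad\sigma_P(v)>s_b(x_0,v)-1/j.$$
There are $r,c>0$ such that $Q_0:=x_0+r\mathbb B\subset Q$ and
$$\partial_Cb(y)+c\mathbb B\subset P\subset\operatorname{int}\Phi_b(y)\qquad\forall y\in Q_0.$$
By the mean value theorem, $b(y)\le b(x_0)+\sigma_P(y-x_0)-c|y-x_0|$ on $Q_0$. For $0<\tau<cr$, define
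$$b_\tau(y)=\min\{b(y),\ b(x_0)-\tau+\sigma_P(y-x_0)\}$$
on $Q_0$, and put $b_\tau=b$ elsewhere.

Then $b_\tau=b$ wherever $|y-x_0|\ge\tau/c$, and $0\le b-b_\tau\le\tau$. Also $\partial_Cb_\tau\subset P$ on $Q_0$, because both functions in the minimum have Clarke gradients in $P$. By compactness of $Q_0$, we have $b_\tau\in\mathcal S$ for small $\tau$. Near $x_0$ the second function is the smaller one, so the difference quotient at $x_0$ in direction $v$ equals $\sigma_P(v)$ for small $t$. Thus $b_\tau\in\mathcal X_{Q,v,j}$ for small $\tau$, which proves density.

By Baire's theorem, some $B\in\mathcal X$ belongs to $\mathcal X_{Q,v,j}$ for all rational balls $Q\subset\Omega$, all rational $v\ne0$, and all $j$. Shrinking $Q$ to a point $x$ and letting $j\to\infty$ gives $B^\circ(x;v)\ge s_B(x,v)$. The compact convex sets $\partial_CB(x)$ and $\Phi_B(x)$ therefore have the same support function, and (8) follows. Finally, put $B=V$ off $\Omega$ and apply Lemma A.3 to $B-V$. ∎

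Given a constraint map $\widetilde{\mathcal U}$ and a rate $\gamma$, we use the function
$$\psi(x,\zeta):=\max_{u\in\widetilde{\mathcal U}(x)}h(x,u,\zeta)+\gamma(x). \tag{9}$$
It is continuous, and it is convex in $\zeta$.

**Theorem 3.** *Let $(B_0,\gamma)$ be a strict pair for $K$. Suppose that $B_0$ is $C^1$ off a relatively closed set $S$, where $S=\mathcal O$ is allowed. Let $N\subset\mathcal O$ be an open neighborhood of $S$, and let $\varepsilon:\mathcal O\to\mathbb R_{>0}$ be continuous. Let $\widetilde{\mathcal U}$ be any constraint map consisting of strictly feasible inputs, for instance $\{\bar u\}$ from Lemma 1(a). Then there is a function $B$ such that:*

*(a) $(B,\gamma)$ is a strict pair for $K$, $|B-B_0|\le\varepsilon$, and $B=B_0$ off $N$;*

*(b) $\widetilde{\mathcal U}\subset D_{B,\gamma}\subset D_{B_0,\gamma}$, and the last two maps agree off $N$;*

*(c) $\partial_CB$ and $D_{B,\gamma}$ are continuous, and (2) is a continuous safe law for every cost.*

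*If $\gamma=\alpha\circ B_0$ with $\alpha$ of extended class $\mathcal K$, then $B$ can be chosen so that $(B,\alpha\circ B)$ is also a strict pair satisfying (c).*

*Proof.* The function $\psi$ is negative on the graph of $\partial_CB_0$. For each $p\in S$, choose $r_p>0$ and an open neighborhood $N_p\subset N$ of $p$ such that $Z_p:=\partial_CB_0(p)+r_p\mathbb B$ satisfies
$$\partial_CB_0(x)\subset\operatorname{int}Z_p,\qquad\max_{\zeta\in Z_p}\psi(x,\zeta)<0\qquad\forall x\in N_p.$$
Take a locally finite partition of unity with $\chi_0$ supported in $\mathcal O\setminus S$ and $\chi_i$ supported in $N_{p_i}$ for $i\ge1$. As in the classical outer approximation of upper semicontinuous maps [16], set
$$\Phi(x)=\chi_0(x)\nabla B_0(x)+\sum_{i\ge1}\chi_i(x)Z_{p_i}.$$
This map is continuous with compact convex values, and $\partial_CB_0\subset\Phi$. On the open set $N':=\{\chi_0<1\}\subset N$, we have $\partial_CB_0(x)\subset\operatorname{int}\Phi(x)$. Off $N'$, we have $\Phi=\{\nabla B_0\}$. By convexity, $\psi(x,\cdot)<0$ on $\Phi(x)$.

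Apply Lemma 3 with $V=B_0$, $\Omega=N'\setminus\partial K$, $\lambda\equiv1$, and tolerance $\min\{\varepsilon,|B_0|/2\}$. The resulting $B$ has the sign of $B_0$. Since $\nabla B\in\Phi$ almost everywhere, Lemma A.1(a) gives $\partial_CB\subset\Phi$.

The reverse inclusion holds on $\Omega$ by (8). It extends to $N'$ because $\Omega$ is dense in $N'$, $\Phi$ is lower semicontinuous, and $\partial_CB$ has a closed graph. It holds off $N'$ because $\Phi$ is a singleton there. Hence $\partial_CB=\Phi$ on $\mathcal O$. This proves (a) and (b), and Lemma 1 gives (c).

For the last claim, reduce the tolerance until $|\alpha(B(x))-\alpha(B_0(x))|$ is smaller than the positive continuous function $-\max_{\zeta\in\Phi(x)}\psi(x,\zeta)$. Strict feasibility then persists, and Lemma 1 applies again. ∎

**Remark 2.** The CBF just constructed is nowhere strictly differentiable on a neighborhood of $S$. Near a corner, this can be unavoidable. Suppose that Assumption 3 holds, $\mathcal U\equiv\mathbb R^m$, and $G(p)^\top N_K(p)$ contains two linearly independent vectors. Consider any strict pair with continuous safe-input map $D$.

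The proof of (7) uses neither essential smoothness nor single-valuedness. If $\Lambda(p)$ were nonempty, $D(p)$ would therefore contain a half-space. By (3), however, $D(p)$ lies in two half-spaces with independent normals. Thus $\Lambda(p)=\emptyset$, and $B$ is nowhere strictly differentiable near $p$.

## VI. Guaranteeing Exactness of an Inner Approximation

### A. Constraint Maps Generated by a CBF

We now prescribe the safe-input map itself. Such a map must be cut out, at each state, by inequalities of barrier type. The next result shows that the covectors in these inequalities need not be gradients, or even depend measurably on the state.

**Theorem 4.** *Let $(B_0,\gamma)$ be a strict pair for $K$, and let $\widetilde{\mathcal U}\subset D_{B_0,\gamma}$ be a constraint map. The following are equivalent:*

*(i) There is a function $B$ such that $(B,\gamma)$ is a strict pair for $K$ and $D_{B,\gamma}=\widetilde{\mathcal U}$.*

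*(ii) There are a locally bounded map $Z$ with nonempty values, a continuous selection $\bar u$ of $\mathcal U$, and a continuous function $\delta>0$ such that*
$$D_{Z,\gamma}=\widetilde{\mathcal U},\qquad g_Z(x,\bar u(x))+\gamma(x)\le-\delta(x)\quad\forall x\in\mathcal O. \tag{10}$$

*If $\gamma=\alpha\circ B_0$ with $\alpha$ of extended class $\mathcal K$, then (ii) also yields a strict pair $(B,\hat\alpha\circ B)$ with safe-input map $\widetilde{\mathcal U}$, where $\hat\alpha(s):=\alpha(\min\{2s,s/2\})$.*

*Proof.* Given (i), take $Z=\partial_CB$ and use Lemmas 1(a) and A.2(d). Now assume (ii).

*Step 1: a common strictly feasible input.* Let $u_0$ be a continuous strictly feasible selection for $(B_0,\gamma)$. Let $M>0$ be a continuous upper bound for $g_Z(x,u_0(x))+\gamma(x)$. Replace $\bar u$ by $(1-t)\bar u+tu_0$, where $t=\min\{1/4,\delta/(4M)\}$.

By convexity, (10) still holds with $\delta/2$. The new $\bar u$ is strictly feasible for $B_0$, since the old one lies in $\widetilde{\mathcal U}\subset D_{B_0,\gamma}$. After decreasing $\delta$, we may assume both (10) and
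$$g_{B_0}(x,\bar u(x))+\gamma(x)<-2\delta(x). \tag{11}$$

*Step 2: the target gradient.* Choose a continuous $R$ with $R(x)>|\zeta|$ for all $\zeta\in Z(x)\cup2\,\partial_CB_0(x)$. With $\psi$ from (9), define
$$\Phi(x)=\{\zeta:\ |\zeta|\le R(x),\ \ \psi(x,\zeta)\le0,\ \ h(x,\bar u(x),\zeta)+\gamma(x)\le-\delta(x)\}. \tag{12}$$
This map is locally bounded, has a closed graph and compact convex values, and contains $Z$. Consequently,
$$\widetilde{\mathcal U}\subset D_{\Phi,\gamma}\subset D_{Z,\gamma}=\widetilde{\mathcal U}. \tag{13}$$

Let $\Omega=\mathcal O\setminus\partial K$ and $V=\max\{B_0/2,\,2B_0\}$. On $\Omega$ we have $V=\theta B_0$, with $\theta=1/2$ inside $K$ and $\theta=2$ outside. In both cases $(1-\theta)\gamma<0$. For $\zeta_0\in\partial_CB_0(x)$,
$$h(x,u,\theta\zeta_0)+\gamma(x)=\theta\,[h(x,u,\zeta_0)+\gamma(x)]+(1-\theta)\gamma(x).$$
This is negative for $u\in\widetilde{\mathcal U}(x)$. By (11), it is smaller than $-\delta(x)$ for $u=\bar u(x)$.

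Thus, on $\Omega$, every element of $\partial_CV(x)$ satisfies the three continuous convex inequalities in (12) strictly. It follows that $\partial_CV(x)\subset\operatorname{int}\Phi(x)$. The segment argument of Lemma 1(b) also shows that $\Phi$ is continuous on $\Omega$.

*Step 3: the new CBF.* Apply Lemma 3 with tolerance at most $|V|/2$, so that $B$ has the sign of $B_0$.

- For (i), take $\lambda\equiv1$ and $\hat\gamma=\gamma$.
- For the last claim, note that $\hat\alpha\circ V=\gamma$. Let $\lambda(x,r)$ be $\hat\alpha(r)/\gamma(x)$ clipped to $[1/2,2]$. Choose the tolerance so small that clipping is inactive at $r=B(x)$, and put $\hat\gamma=\hat\alpha\circ B$.

In both cases, $\partial_CB=\lambda\Phi$ and $\hat\gamma=\lambda\gamma$ on $\Omega$, where $\lambda=\lambda(x,B(x))$. By homogeneity and (13), $D_{B,\hat\gamma}=\widetilde{\mathcal U}$ on $\Omega$, and $\bar u$ is strictly feasible there.

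*Step 4: the boundary.* Let $p\in\partial K$. Since $\partial K$ has measure zero, Lemma A.1(a) gives
$$\partial_CB(p)\subset\operatorname{co}\{\mu\zeta:\mu\in[1/2,2],\ \zeta\in\Phi(p)\}.$$
As $\gamma(p)=\hat\gamma(p)=0$, we obtain $\widetilde{\mathcal U}(p)\subset D_{B,\hat\gamma}(p)$ and $g_B(p,\bar u(p))\le-\delta(p)/2$. Hence $(B,\hat\gamma)$ is a strict pair.

By Lemma 1(b), each $u\in D_{B,\hat\gamma}(p)$ is a limit of inputs in $D_{B,\hat\gamma}(x_i)=\widetilde{\mathcal U}(x_i)$, with $x_i\in\Omega$ tending to $p$. The graph of $\widetilde{\mathcal U}$ is closed, so $u\in\widetilde{\mathcal U}(p)$. ∎

In particular, suppose that $\mathcal U$ has compact values. If the gradients of $B_0$ are blended into any continuous, locally bounded, strictly feasible map $Z\supset\partial_CB_0$, then $D_{Z,\gamma}$ is exact for another CBF. For the following class of systems, no particular form of the constraint is needed.

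**Corollary 1.** *Suppose that Assumption 3 holds, that each $G(x)$ is injective, and that $0\notin F(x,u)$ for all $(x,u)\in\mathcal O\times\mathbb R^m$. Let $\widetilde{\mathcal U}$ be a constraint map whose values have nonempty interior.*

*(a) If $\widetilde{\mathcal U}\subset D_{B_0,\gamma}$ for some strict pair, then $\widetilde{\mathcal U}$ is the safe-input map of a strict pair for $K$.*

*(b) If $K$ has a Lipschitz boundary and $\widetilde{\mathcal U}$ points inward, the same conclusion holds near $K$.*

*Proof.* Part (b) follows from (a) and Lemma 2. For (a), we verify (10).

Project $F_0(x)$ orthogonally onto $\ker G(x)^\top$, and let $a(x)$ be the point of least norm in the image. It is continuous and, by hypothesis, nonzero. The vector $e=a/|a|^2$ satisfies $G^\top e=0$ and $\langle e,\eta\rangle\ge1$ for all $\eta\in F_0$.

For a unit vector $q\in\mathbb R^m$, consider $\zeta=G(G^\top G)^{-1}q+te$. The function $t\mapsto h(x,0,\zeta)$ is continuous, with all difference quotients at least $1$. So there is a unique $t$ for which
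$$h(x,0,\zeta)+\gamma(x)=-\sigma_{\widetilde{\mathcal U}(x)}(q).$$
This $t$ is locally bounded in $x$, uniformly in $q$. For the corresponding $\zeta$,
$$h(x,u,\zeta)+\gamma(x)=\langle q,u\rangle-\sigma_{\widetilde{\mathcal U}(x)}(q).$$
Let $Z(x)$ consist of these covectors as $q$ varies. Then $D_{Z,\gamma}=\widetilde{\mathcal U}$. Take $\bar u(x)$ to be the centroid of $\widetilde{\mathcal U}(x)$, and $\delta(x)$ its distance to the boundary of that set. ∎

The condition $0\notin F(x,u)$ holds, for example, for a constant-speed unicycle and for any system with a clock state.

**Remark 3.** Compactness of the values of $\widetilde{\mathcal U}$ cannot be dropped from Theorem 4. Take $\dot x=u\in\mathbb R^4$, $B_0=\gamma=x_4$, and
$$Z(x)=\{(0,0,0,1),\,(-x_2,0,1,0)\}.$$
The map $\widetilde{\mathcal U}=D_{Z,\gamma}\subset D_{B_0,\gamma}$ is continuous and satisfies (10) with $\bar u=-(x_4+1)(0,0,1,1)$ and $\delta=1$. Its values contain lines parallel to $(1,0,x_2,0)$ and $(0,1,0,0)$.

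If $D_{B,\gamma}=\widetilde{\mathcal U}$, then $\partial_CB$ annihilates both vector fields, so $B$ is constant along their flows. These flows connect any two points with the same $x_4$. Hence $B$ depends only on $x_4$, and $D_{B,\gamma}$ does not constrain $u_3$, a contradiction.

### B. A Corner of a Rectangular Obstacle

**Example 1.** We consider one corner of an obstacle like that in [1, Example 1], with $\dot x=u\in[-5,5]^2$. Let
$$B_0=\gamma=\min\{x_1,x_2\},\qquad\mathcal O=\{B_0<3\},\qquad K=\{B_0\le0\}.$$
The cost is $\mathcal L=|u-k|^2$ with $k=(1,1)$.

*Essentially smooth CBFs.* For any strict pair, the input $0$ is feasible at the origin, so $|\kappa^*(0)-k|\le\sqrt2$ and the law does not saturate. Since $N_K(0)=\mathbb R^2_{\ge0}$, the input $k$ is infeasible there. By Theorem 1(a), every strict pair for $K$ with an essentially smooth CBF gives a law that is discontinuous at the origin.

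*A rough CBF.* We blend the two face normals linearly, in place of the trigonometric blending in [1]. With $\operatorname{sat}$ denoting clipping to $[0,1]$, let
$$Z(x)=\{(s,1-s):\operatorname{sat}(x_2-x_1)\le s\le\operatorname{sat}(1+x_2-x_1)\}.$$
This map is continuous and contains $\partial_CB_0$. By Lemma 1, $D_{Z,\gamma}$ is a constraint map, and (10) holds with $\bar u=(-5,-5)$ and $\delta=2$. Theorem 4 gives a CBF $B$ for $K$, with rate $\min\{2B,B/2\}$, whose safe-input map is exactly $D_{Z,\gamma}$.

Let $\zeta(x)$ be the point of least norm in $Z(x)$. The optimal law is the Lipschitz function
$$\kappa^*(x)=k-\max\{0,1+B_0(x)\}\,\frac{\zeta(x)}{|\zeta(x)|^2}. \tag{14}$$
Indeed, (14) is the projection of $k$ onto the half-plane defined by $\zeta(x)$. It satisfies the other inequalities because $\langle\zeta',k\rangle=1$ and $\langle\zeta',\zeta\rangle\ge|\zeta|^2$ for $\zeta'\in Z(x)$. Its components lie in $[1-4\sqrt2,\,1]\subset[-5,5]$.

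*Rounding the corner.* Let $0<\varepsilon<1/2$, and let $K'\subset K$ be a closed set with $\{B_0\le-\varepsilon\}\subset\operatorname{int}K'$. Consider any strict pair near $K'$ whose CBF $B$ is essentially smooth and whose optimal law $\kappa^*$ is continuous. We claim that the Lipschitz constant of $\kappa^*$ on $K'$ is at least $1/(60\varepsilon)$.

Let $Q=[-\varepsilon,5\varepsilon]^2$. If $|k-\kappa^*|<1/2$ on $K'\cap Q$, both velocity components lie in $(1/2,3/2)$ there. A solution from $(-\varepsilon,-\varepsilon)$ would then be inside the obstacle at time $2\varepsilon$, contradicting safety. So $q:=k-\kappa^*(y)$ satisfies $|q|\ge1/2$ for some $y\in K'\cap Q$. One of the unit vectors $d$ in the directions $(2,-1)$, $(-1,2)$, $(-1,-1)$ satisfies
$$\langle q,d\rangle\ge|q|/\sqrt{10}>0.15.$$

If the claim failed, $\kappa^*$ would vary by less than $6\sqrt2/60<0.15$ on $K'\cap Q$, so $\langle k-\kappa^*,d\rangle>0$ there. The law does not saturate on $K'$, where the input $0$ is feasible. By the argument for (5), $\langle\nabla B,d\rangle>0$ almost everywhere on $K'\cap Q$.

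The function equal to $B$ on $K'$ and to zero elsewhere is therefore nondecreasing along $d$ in $Q$. It vanishes at $(\varepsilon,\varepsilon)$. Moving from there along $d$ leads to $(5\varepsilon,-\varepsilon)$, $(-\varepsilon,5\varepsilon)$, or $(-\varepsilon,-\varepsilon)$, where it is negative. This contradiction proves the claim.

Essentially smooth CBFs thus need unbounded gain as their safe sets approach $K$, whereas (14) has a fixed gain and retains all of $K$.

## VII. Conclusion

Under strict feasibility and Assumptions 1 and 2, the optimal safe law can always be made continuous by the choice of the CBF alone. At visible corners of single-valued control-affine systems with full-dimensional input sets, a CBF with a continuous safe-input map must be rough. For compact input sets, strictly feasible continuous blending of gradients, the approach of [1], turns out to give the exact constraint of another CBF for the same safe set.

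The rough CBFs are obtained by a category argument and have no closed form. For a prescribed rate or constraint map, however, the controller can be computed without evaluating them. We have not characterized the systems with set-valued drift for which an essentially smooth CBF suffices, and Theorem 3 does not assert Lipschitz continuity of the law.

## Appendix

**Lemma A.1** ([17, Secs. 2.4, 2.5, 7.1]). *Let $b$ be locally Lipschitz.*

*(a) For any null set $E$ containing the points where $b$ is not differentiable,*
$$\partial_Cb(x)=\operatorname{co}\{\lim\nabla b(x_i):x_i\to x,\ x_i\notin E\}.$$

*(b) If $b(p)=0$ and $0\notin\partial_Cb(p)$, then $\{b\le0\}$ has a Lipschitz boundary near $p$. Its Clarke normal cone at $p$ is a convex subcone of the pointed cone $\mathbb R_{\ge0}\,\partial_Cb(p)$. The two cones are equal when $b(z,t)=t-\phi(z)$.*

**Lemma A.2** ([18, Chs. 4, 5], [19]). *Let $T:\mathcal O\rightrightarrows\mathbb R^m$ be lower semicontinuous with nonempty closed convex values.*

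*(a) A continuous selection of $T$ passes through each point of its graph.*

*(b) If $u\in\operatorname{int}T(x)$, then $(x,u)$ is interior to the graph of $T$.*

*(c) If $T$ has a closed graph and compact values, then it is locally bounded and Hausdorff continuous.*

*(d) If $a:\mathcal O\to\mathbb R$ is upper semicontinuous, $b:\mathcal O\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, and $a<b$, then some continuous function lies strictly between $a$ and $b$.*

**Lemma A.3.** *Let $w:\mathcal O\to\mathbb R$ be continuous and vanish off an open set $\Omega$. Suppose that $w$ is locally Lipschitz on $\Omega$, with $\partial_Cw$ bounded on $\Omega\cap Q$ for each compact $Q\subset\mathcal O$. Then $w$ is locally Lipschitz on $\mathcal O$, and $\nabla w=0$ almost everywhere off $\Omega$.*

*Proof.* Take a segment in a closed ball contained in $\mathcal O$. If it lies in $\Omega$, use the mean value theorem. Otherwise, cut it at its first and last points outside $\Omega$, where $w=0$, and estimate the two end pieces in the same way. The gradient vanishes at each density point of $\mathcal O\setminus\Omega$ at which it exists. ∎

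**Lemma A.4.** *Let $V$ be locally Lipschitz on an open set $\Omega$, and let $\varepsilon$ be continuous with $0<\varepsilon<\operatorname{dist}(\cdot,\mathbb R^n\setminus\Omega)$. There is a smooth $B$ on $\Omega$ with $|B-V|\le\varepsilon$ and*
$$\nabla B(x)\in\operatorname{co}\partial_CV(x+\varepsilon(x)\mathbb B)+\varepsilon(x)\mathbb B.$$

*Proof.* Take a locally finite smooth partition of unity $\{\chi_i\}_{i\ge1}$ with compact supports. Let $\varepsilon_i$ be the minimum of $\varepsilon$ on the support of $\chi_i$. Choose a mollification $V_i$ of radius at most $\varepsilon_i$ such that $(1+|\nabla\chi_i|)\,|V_i-V|\le2^{-i}\varepsilon_i$ on that support. Then $B=\sum_i\chi_iV_i$ has the required properties, since
$$\nabla B=\sum_i\chi_i\nabla V_i+\sum_i(V_i-V)\nabla\chi_i.\qquad∎$$
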